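\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amssymb,mathtools,amsfonts}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy
\title{Lattice Scaling Closes the Integer-Forcing Gap\\ Deep Inside the Dominant Face}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In asymmetric compute-and-forward each transmitter scales its lattice by one real number. Consider any real Gaussian multiple-access channel with $K$ single-antenna users and any number of receive antennas. Take a rate tuple which attains the sum capacity and meets every other capacity constraint with margin $\Delta$. We show that scaling alone lets a linear integer-forcing receiver approach this tuple, with a gap that vanishes as $\Delta\to\infty$, uniformly in the channel and the power $P$. A successive receiver achieves the tuple exactly once $\Delta$ exceeds a constant depending only on $K$. No time sharing, rate splitting or symbol extension is used. For fixed generic channels with fewer antennas than users, one scaling does the same for several receivers at once. These proofs use Ratner's theorem and give no explicit constants. For fixed generic channels of rank $1$ or $K-1$, an explicit construction has gap $O(P^{-1/(4K)})$ at equal rates.
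\end{abstract}

\section{Introduction}
A compute-and-forward receiver \cite{NG} decodes integer combinations of lattice codewords, and an integer-forcing receiver \cite{ZNEG} recovers $K$ messages from $K$ such combinations. Only single-user decoders are needed, but rate is lost because a real channel must be approximated by integers. Zhu and Gastpar \cite{ZG14} let transmitter $k$ scale its lattice by a channel-dependent number $\beta_k$, and showed that the gain can be arbitrarily large. This leaves open how much of the loss these $K$ numbers can remove.

For general $K$, constant gaps are known. Compute-and-forward is within $\frac K2\log K$ bits of the sum capacity \cite{OEN}, and integer-forcing with space-time precoding is within a constant of the MIMO capacity \cite{OE}. Successive integer-forcing meets the sum capacity at particular points \cite{SIF,NCNC}. With scaling, the whole two-user capacity region is achieved when both SNRs are at least $1+\sqrt2$ \cite{ZG17}, and two-user MIMO channels are treated in \cite{ZEZ}. For more users, \cite{ZG17} conjectures that the symmetric point of the equal-gain channel is achieved at high power, and observes that part of the dominant face is missed even then. Rate splitting \cite{RU} reaches the whole face, but with up to $2K-1$ codes decoded in sequence.

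In this work we show that scaling removes the loss for every $K$, except near the edges of the dominant face. The gap of the linear receiver of \cite{ZG14} tends to zero as the margin from the edges grows (Theorem~\ref{thm:lin}). The successive receiver of \cite{SIF,NCNC} has no gap outside a boundary layer whose width depends only on $K$ (Theorem~\ref{thm:exact}). Both statements hold for every channel matrix, with no Diophantine condition or outage set. Theorem~\ref{thm:many} extends them to several receivers with fixed generic channels and fewer antennas than users. The boundary layer cannot be dropped, and we obtain no numerical bound on its width. An explicit rate of convergence is proved only at equal rates, for ranks $1$ and $K-1$ (Theorem~\ref{thm:explicit}).

A parameter count suggests that this should fail. The linear receiver is lossless only if a certain $K$-dimensional lattice is cubic. That is $K(K+1)/2-1$ conditions on $K-1$ scaling ratios. Our main observation is that the slacks in the capacity constraints are the logarithms of the covolumes of the coordinate sublattices of this lattice. When they are all large, small changes of the $\beta_k$ carry the lattice close to every possible shape. The dynamical tools are due to Kleinbock and Margulis \cite{KM}, Ratner \cite{Ratner}, Dani and Margulis \cite{DM}, and Eskin, Mozes and Shah \cite{EMS}. The same covolumes govern the limits of divergent diagonal orbits studied by Shapira and Zheng \cite{SZ}.

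Logarithms are to base $2$ and $[1:K]=\{1,\ldots,K\}$. A set $S\subset[1:K]$ is \emph{proper} if $S$ and $S^c$ are nonempty. We write $R(S)=\sum_{k\in S}R_k$ and $\ve e_S=\bigwedge_{k\in S}\ve e_k$, and $\R^S$ for the corresponding coordinate subspace. Thus $\norm{g\ve e_S}$ is the volume spanned by the columns of $g$ indexed by $S$. All norms are Euclidean.

\section{Problem Statement}
There are $K\ge2$ single-antenna users, each of power $P$. In each channel use a receiver with $M$ antennas observes
\[
\ve y=\ve H\ve x+\ve z,\qquad \ve H\in\R^{M\times K},
\]
with white Gaussian noise of unit variance. Let $\ve H_S$ consist of the columns in $S$, and put
\[
C(S)=\tfrac12\log\det(\ve I+P\ve H_S^T\ve H_S),\quad \Cs=C([1:K]).
\]
The capacity region is the set of nonnegative tuples with $R(S)\le C(S)$ for all $S$. Its \emph{dominant face} is the part where $R([1:K])=\Cs$. The \emph{margin} of a tuple on this face is
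\[
\Delta(R)=\min_{S\text{ proper}}\big(C(S)-R(S)\big).
\]
Taking $S=\{k\}^c$ shows that $R_k\ge\Delta(R)$.

We use the nested lattice codes of \cite{ZG14}. User $k$ has a shaping lattice of second moment $\beta_k^2P$ and a fine lattice designed for noise variance $\tau_k^2P$. It divides its dithered codeword by $\beta_k$ before transmission. The receiver decodes the $K$ combinations given by the rows of an integer matrix $\ve A$. The \emph{linear} receiver decodes them separately, each from a linear function of $\ve y$. The \emph{successive} receiver uses earlier combinations both to reduce the noise and to eliminate users from later ones.

Let $\ve B=\diag(\beta_k)$ and
\begin{equation}\label{eq:F}
\ve\Sigma=(\ve I+P\ve H^T\ve H)^{-1},\qquad \ve F=\ve\Sigma^{1/2}\ve B\ve A^T .
\end{equation}
Denote the columns of $\ve F$ by $\ve f_m$, and let $\sigma_m(\ve F)$ be the distance from $\ve f_m$ to the span of $\ve f_1,\ldots,\ve f_{m-1}$. The following coding theorem is known.

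\begin{lemma}[{\cite[Thms.~2, 3]{ZG14}, \cite[Sec.~III]{NCNC}}]\label{lem:code}
Let $\beta_k>\tau_k>0$. All rates below $\log(\beta_k/\tau_k)$, $k\in[1:K]$, are achievable
\begin{itemize}
\item[(a)] by the linear receiver, if $\det\ve A\ne0$ and $\max_m\norm{\ve f_m}\le\min_k\tau_k$;
\item[(b)] by the successive receiver, if all leading principal minors of $\ve A$ are nonzero, $\tau_1\le\cdots\le\tau_K$, and $\sigma_m(\ve F)\le\tau_m$ for all $m$.
\end{itemize}
If finitely many receivers satisfy these conditions, each with its own $\ve H$ and $\ve A$, the same codes serve all of them.
\end{lemma}

In the notation of \cite{NCNC} the powers are $\beta_k^2P$ and the channel is $\ve H\ve B^{-1}$. The condition on the minors lets Gaussian elimination remove users $1,\ldots,m-1$ from combination $m$. As usual, we say that the limiting rates $\log(\beta_k/\tau_k)$ are achieved. We ask which points of the dominant face can be reached in this way.

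\section{Lattices under Diagonal Scaling}
To a channel and a tuple with $R([1:K])=\Cs$ we attach the matrix
\begin{equation}\label{eq:g}
g=\ve\Sigma^{1/2}\diag(2^{R_1},\ldots,2^{R_K}).
\end{equation}

\begin{lemma}\label{lem:vol}
We have $\det g=1$, and for every proper $S$,
\[
\log\norm{g\ve e_S}=C(S^c)-R(S^c).
\]
\end{lemma}
\begin{IEEEproof}
The first claim follows from $\det\ve\Sigma=2^{-2\Cs}$. Jacobi's identity for complementary minors gives $\det\ve\Sigma_{S,S}=2^{2C(S^c)-2\Cs}$. Finally $\norm{g\ve e_S}^2=2^{2R(S)}\det\ve\Sigma_{S,S}$.
\end{IEEEproof}

Let $\mathfrak a$ be the space of traceless real diagonal matrices. A large margin makes the lattice $g\Z^K$ sensitive to every direction of scaling.

\begin{lemma}\label{lem:ad}
Let $g_i\in\SL_K(\R)$ satisfy $\norm{g_i\ve e_S}\to\infty$ for all proper $S$. Then $\|g_iXg_i^{-1}\|\to\infty$ uniformly over $X\in\mathfrak a$ with $\norm X=1$.
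\end{lemma}
\begin{IEEEproof}
Otherwise, along a subsequence, $X_i\to X\ne0$ in $\mathfrak a$ and $g_iX_ig_i^{-1}\to Y$. The matrices $X$ and $Y$ have the same eigenvalues. The set $S$ on which $X$ takes its largest entry is proper. Let $E_S$ be the coordinate projection onto $\R^S$. For large $i$, the spectral projection $g_iE_Sg_i^{-1}$ is a contour integral of the resolvent of $g_iX_ig_i^{-1}$ over a fixed small circle around that entry. Hence it converges. But its $|S|$-th exterior power has rank one and norm
\[
\norm{g_i\ve e_S}\|g_i^{-T}\ve e_S\|=\norm{g_i\ve e_S}\norm{g_i\ve e_{S^c}}\to\infty .
\]
This is a contradiction.
\end{IEEEproof}

Let $\nu$ be the invariant probability measure on the space $\SL_K(\R)/\SL_K(\Z)$ of lattices of covolume one. It gives positive mass to every nonempty open set. Let $\Omega\subset\R^{K-1}$ be any open ball with center $(1,\ldots,1)$ and radius at most $3^{-K}/2$. Write $t\Omega$ for the concentric ball $t$ times as large, and put
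\[
D(\ve b)=\diag\big(b_1,\ldots,b_{K-1},(b_1\cdots b_{K-1})^{-1}\big).
\]

\begin{proposition}\label{prop}
Let $g_{i,\ell}\in\SL_K(\R)$, $\ell\in[1:L]$, satisfy the following as $i\to\infty$.
\begin{enumerate}
\item[(C1)] $\norm{g_{i,\ell}\ve e_S}\to\infty$ for all $\ell$ and all proper $S$.
\item[(C2)] $\|g_{i,\ell}Qg_{i,\ell'}^{-1}\|\to\infty$ for all $\ell\ne\ell'$ and every invertible rational diagonal $Q$.
\item[(C3)] There are $X_i\to0$ in $\mathfrak a$ such that, for each $\ell$, $\|g_{i,\ell}X_ig_{i,\ell}^{-1}\|$ stays between two positive constants.
\end{enumerate}
If $\ve b$ is uniform on $\Omega$, the joint law $\mu_i$ of the $L$ lattices $g_{i,\ell}D(\ve b)\Z^K$ converges to $\nu^L$. Consequently, for any $F_1,\ldots,F_L\in\SL_K(\R)$ there are diagonal $D_i\to\ve I$ of determinant one and $\ve A_{i,\ell}\in\SL_K(\Z)$ with
\begin{equation}\label{eq:dense}
g_{i,\ell}D_i\ve A_{i,\ell}^T\to F_\ell,\qquad \ell\in[1:L].
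\end{equation}
\end{proposition}

For $L=1$, condition (C2) is void and (C3) follows from (C1) by Lemma~\ref{lem:ad}. The proposition is close to results in \cite{EMS,SZ,Zhang}, and we claim no novelty for its method. We prove the version that we need from three standard facts.

Put $G=\SL_K(\R)^L$, $\Gamma=\SL_K(\Z)^L$ and $\mathfrak g=\mathfrak{sl}_K(\R)^L$. Diagonal matrices act in all $L$ factors at once. A subspace of $\mathfrak g$ is rational if it is spanned by tuples of integer matrices. A continuous function $\phi\ge0$ on $3^K\Omega$ is $(c,\alpha)$-\emph{good} if
\[
\big|\{\ve b\in B:\phi(\ve b)<\eta\sup\nolimits_B\phi\}\big|\le c\eta^\alpha|B|
\]
for all balls $B\subset3^K\Omega$ and all $\eta>0$.

\emph{Fact 1} \cite{BG}. The absolute value of a polynomial is good, with constants depending only on $K$ and the degree. Monomials are bounded above and below on $3^K\Omega$, so the same holds for the norm of a vector of Laurent polynomials.

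\emph{Fact 2} \cite[Thm.~5.2]{KM}. Let $h:3^K\Omega\to\SL_K(\R)$ be continuous and $0<\rho\le1/K$. Suppose that, for every nonzero wedge product $w$ of integer vectors, $\norm{h(\ve b)w}$ is $(c,\alpha)$-good with supremum at least $\rho$ on $\Omega$. Then for $\eta\le\rho$, the fraction of $\ve b\in\Omega$ for which $h(\ve b)\Z^K$ has a nonzero vector shorter than $\eta$ is at most $c'(\eta/\rho)^\alpha$. Here $c'$ depends only on $K,c,\alpha$.

\emph{Fact 3} \cite{Ratner}, \cite[Prop.~3.2]{Shah}. Let $Y\in\mathfrak g$ have nilpotent components, and let $g\in G$. If $g^{-1}Yg$ lies in no proper rational subalgebra of $\mathfrak g$, then the orbit $e^{tY}g\Gamma$, $t\ge0$, is equidistributed with respect to $\nu^L$.

We also use that distinct Laurent monomials $\chi$ are linearly independent on $\Omega$. For a fixed finite set of them there is thus $c_\Omega>0$ such that, for all vectors $v_\chi$,
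\begin{equation}\label{eq:indep}
\sup_{\ve b\in\Omega}\Big\|\sum_\chi\chi(\ve b)v_\chi\Big\|\ge c_\Omega\max_\chi\norm{v_\chi}.
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
It is enough to show that every subsequence of $\mu_i$ has a further subsequence tending to $\nu^L$, so we pass to subsequences freely. Write $g_i=(g_{i,\ell})_\ell\in G$.

\emph{Step 1: a limit exists and is invariant under a unipotent flow.}
Let $w=\sum_{|S|=j}w_S\ve e_S$ be nonzero and integral. The matrix $D(\ve b)$ multiplies these $\ve e_S$ by distinct monomials. By \eqref{eq:indep} and (C1), $\sup_\Omega\norm{g_{i,\ell}D(\ve b)w}$ is bounded below uniformly in $i$ and $w$. Facts 1 and 2 and Mahler's compactness criterion show that the $\mu_i$ are tight. So we may assume $\mu_i\to\mu$, a probability measure. Tightness also gives $\ve b_i\in\Omega$ with
\begin{equation}\label{eq:kgamma}
g_iD(\ve b_i)=k_i\gamma_i,\qquad k_i\text{ bounded in }G,\quad\gamma_i\in\Gamma .
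\end{equation}

By (C3) we may assume $g_iX_ig_i^{-1}\to Y$, with all components of $Y$ nonzero. They are nilpotent because $X_i\to0$. For fixed $t$,
\[
\exp(tg_iX_ig_i^{-1})\,g_iD(\ve b)=g_ie^{tX_i}D(\ve b),
\]
and the total variation distance between the laws of $e^{tX_i}D(\ve b)$ and $D(\ve b)$ tends to zero. Hence $\mu$ is invariant under $e^{tY}$.

\emph{Step 2: a rational subalgebra $\mathfrak l$ which contains $\gamma_i\mathfrak a\gamma_i^{-1}$ for infinitely many $i$ equals $\mathfrak g$.}
Relabel these indices as $1,2,\ldots$. We first show that $\mathfrak l$ projects onto each factor. Fix a factor, drop its index, and let $\mathfrak l'$ be the projection.

The algebra $\gamma_1^{-1}\mathfrak l'\gamma_1$ contains $\mathfrak a$, so it is spanned by $\mathfrak a$ and some off-diagonal matrix units $E_{jk}$. Suppose that $E_{j_0k_0}$ is missing. Let $S$ consist of $k_0$ and all $j$ for which $E_{jk_0}$ is present. Then $S$ is proper. The relation $[E_{mj},E_{jk_0}]=E_{mk_0}$ for $m\ne k_0$ shows that $\R^S$ is invariant. Hence $\mathfrak l'$ preserves $W=\gamma_1\R^S$.

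Each $\gamma_i^{-1}W$ is then invariant under $\mathfrak a$, so it is a coordinate subspace $\R^{S_i}$. Thus $\norm{\gamma_i\ve e_{S_i}}$ is the covolume of $W\cap\Z^K$, which does not depend on $i$. By \eqref{eq:kgamma} this contradicts (C1).

Next suppose that the projection to two factors $\ell\ne\ell'$ is not onto. Since $\mathfrak{sl}_K$ is simple, its image is the graph of a rational automorphism $\varphi$, and
\[
\varphi(\gamma_{i,\ell'}X\gamma_{i,\ell'}^{-1})=\gamma_{i,\ell}X\gamma_{i,\ell}^{-1},\qquad X\in\mathfrak a .
\]
A rational automorphism which fixes $\mathfrak a$ pointwise rescales each $E_{jk}$, so it is conjugation by a rational diagonal matrix. The case $i=1$ therefore shows that $\varphi$ is conjugation by an invertible rational matrix $q$, which we scale to be integral.

Now $\gamma_{i,\ell}^{-1}q\gamma_{i,\ell'}$ commutes with $\mathfrak a$. It is thus a diagonal integer matrix of determinant $\det q$, and it takes one value $Q$ infinitely often. For those $i$, \eqref{eq:kgamma} gives $g_{i,\ell}Qg_{i,\ell'}^{-1}=k_{i,\ell}qk_{i,\ell'}^{-1}$, contradicting (C2).

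So for each $\ell'\ne\ell$, the algebra $\mathfrak l$ has elements which vanish in factor $\ell'$ and are arbitrary in factor $\ell$. Take iterated brackets over all $\ell'\ne\ell$. Since $[\mathfrak{sl}_K,\mathfrak{sl}_K]=\mathfrak{sl}_K$, they span factor $\ell$. Hence $\mathfrak l=\mathfrak g$.

\emph{Step 3: integer vectors grow.}
Let $V\subset\mathfrak g$ be a rational subspace of dimension $d$ which is not an ideal. Let $p\in\bigwedge^d\mathfrak g$ be a primitive integer vector representing it, with $G$ acting by conjugation. We claim that
\begin{equation}\label{eq:grow}
\inf_{q\in\Gamma p}\ \sup_{\ve b\in\Omega}\norm{g_iD(\ve b)q}\to\infty .
\end{equation}
Otherwise the suprema are bounded along a subsequence, for some $q_i\in\Gamma p$. The standard integer basis of $\bigwedge^d\mathfrak g$ consists of eigenvectors of $D(\ve b)$. So $q_i=\sum_\chi q_{i,\chi}$, with $q_{i,\chi}$ integral and $D(\ve b)q_{i,\chi}=\chi(\ve b)q_{i,\chi}$. By \eqref{eq:indep} and \eqref{eq:kgamma}, the integer vectors $\gamma_iq_{i,\chi}$ are bounded. We may take each to be a constant $w_\chi$.

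If $w_\chi\ne0$, the subalgebra preserving the line $\R w_\chi$ is rational and contains $\gamma_i\mathfrak a\gamma_i^{-1}$ for all these $i$. By Step 2 it is $\mathfrak g$. As $[\mathfrak g,\mathfrak g]=\mathfrak g$, the group $G$ fixes $w_\chi$. It then fixes $q_i$ and $p$, so $V$ is an ideal. This contradiction proves \eqref{eq:grow}.

\emph{Step 4: almost every point satisfies Fact 3.}
Let $V(g)$ be the smallest rational subspace containing $g^{-1}Yg$. Suppose that $V(g)\ne\mathfrak g$ on a set of positive $\mu$-measure. There are only countably many rational subspaces. Hence there are $V\ne\mathfrak g$ and a compact $Z\subset G$ with $V(g)=V$ on $Z$ and $\mu(Z\Gamma/\Gamma)>0$. All components of $Y$ are nonzero, so $V$ is not an ideal. Let $p$ represent it.

For $g\in Z$ and $q=\gamma p$, the equation $Y\wedge gq=0$ says that $g^{-1}Yg\in\gamma V\gamma^{-1}$. By minimality of $V$, it holds exactly when $q=\pm p$. Fix $\lambda>1$ and $r>\max_{Z}\norm{gp}$, and put
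\[
\psi(v)^2=\norm v^2/r^2+\norm{Y\wedge v}^2/\delta^2 .
\]
Only finitely many $q\in\Gamma p$ have $\norm{gq}\le\lambda r$ for some $g$ in a fixed compact neighborhood of $Z$. We can therefore choose first a small $\delta$, and then an open $U\supset Z$, so that for all $g\in U$,
\begin{equation}\label{eq:sep}
\psi(gp)<1,\qquad\psi(gq)>\lambda\quad(q\in\Gamma p,\ q\ne\pm p).
\end{equation}

Let $I=\{\ve b\in\Omega:g_iD(\ve b)\in U\Gamma\}$ and $\phi_q(\ve b)=\psi(g_iD(\ve b)q)$. By Fact 1, $\phi_q$ is $(c,\alpha)$-good with constants depending only on $K$ and $L$. By \eqref{eq:sep}, each $\ve b\in I$ has a $q\in\Gamma p$ with $\phi_q(\ve b)<1$, while $\phi_{q'}(\ve b)>\lambda$ for $q'\ne\pm q$.

Let $B$ be the largest open ball centered at $\ve b$ on which $\phi_q<\lambda$. For large $i$, \eqref{eq:grow} shows that $\phi_q$ exceeds $\lambda$ somewhere in $\Omega$. So $B\subset3\Omega$ and $\sup_B\phi_q=\lambda$. Every point of $I\cap B$ has the same $\pm q$, whence $|I\cap B|\le c\lambda^{-\alpha}|B|$. The Besicovitch covering theorem gives $|I|\le c''\lambda^{-\alpha}|\Omega|$, with $c''$ depending only on $K$ and $L$. Since $U$ is open, $\mu(Z\Gamma/\Gamma)\le c''\lambda^{-\alpha}$. As $\lambda$ is arbitrary, this is a contradiction.

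By Fact 3, the orbit of $\mu$-almost every point is equidistributed. Integrating the time averages against the invariant measure $\mu$ gives $\mu=\nu^L$.

Finally, fix $\Omega$ and open neighborhoods of the $F_\ell$. For all large $i$, some $\ve b\in\Omega$ gives each lattice a basis in its neighborhood. Letting $\Omega$ and the neighborhoods shrink slowly with $i$ yields \eqref{eq:dense}.
\end{IEEEproof}

\section{Achieving Capacity by Scaling}
We begin with one receiver.

\begin{theorem}\label{thm:lin}
For every $K$ and $\epsilon>0$ there is a constant $c(K,\epsilon)$ with the following property. For all $M$, $\ve H$ and $P$, and every $R$ on the dominant face with $\Delta(R)\ge c(K,\epsilon)$, there are $\beta_1,\ldots,\beta_K$ with which the linear receiver achieves $(R_1-\epsilon,\ldots,R_K-\epsilon)$.
\end{theorem}
\begin{IEEEproof}
Otherwise there is a sequence of counterexamples whose margins tend to infinity. Their matrices $g_i$ in \eqref{eq:g} satisfy (C1), by Lemma~\ref{lem:vol}. Proposition~\ref{prop} gives $D_i\to\ve I$ and $\ve A_i$ with $g_iD_i\ve A_i^T\to\ve I$. Choose $\beta_k=2^{R_k}(D_i)_{kk}$ and $\tau_k=2^\epsilon(D_i)_{kk}$. The rates are $R_k-\epsilon$, and $\ve F=g_iD_i\ve A_i^T$. Since $\norm{\ve f_m}\to1$ and $\tau_k\to2^\epsilon$, Lemma~\ref{lem:code}(a) applies for large $i$. This is a contradiction.
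\end{IEEEproof}

To remove $\epsilon$ we must control the numbers $\sigma_m$ exactly. The next lemma supplies an orientation of the lattice in which this is possible.

\begin{lemma}\label{lem:frame}
Let $\mathcal S$ be a linear space of traceless quadratic forms on $\R^K$, with $\dim\mathcal S\le K-1$. There is an orthonormal basis such that no nonzero form in $\mathcal S$ vanishes at all basis vectors.
\end{lemma}
\begin{IEEEproof}
We use induction on $K$. The case $\mathcal S=0$, which includes $K=1$, is trivial. A nonzero quadratic form has at most two linear factors up to scale. So the directions $\ve o$ for which $\ve o^T\ve x$ divides a nonzero member of $\mathcal S$ form a semialgebraic set of dimension at most $\dim\mathcal S-1\le K-2$. Choose a unit vector $\ve o$ outside this set, at which some member of $\mathcal S$ is nonzero.

The members vanishing at $\ve o$ form a space of dimension at most $K-2$, and their restrictions to $\ve o^\perp$ are traceless. Restriction is injective, because a form vanishing on $\ve o^\perp$ is divisible by $\ve o^T\ve x$. Apply the induction hypothesis in $\ve o^\perp$.
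\end{IEEEproof}

\begin{theorem}\label{thm:exact}
For every $K$ there is a constant $c(K)$ with the following property. For all $M$, $\ve H$ and $P$, and every $R$ on the dominant face with $\Delta(R)\ge c(K)$, there are $\beta_1,\ldots,\beta_K$ with which the successive receiver achieves exactly $R$.
\end{theorem}
\begin{IEEEproof}
Again take counterexamples with margins tending to infinity, and their matrices $g_i$. Fix $T=\diag(t_k)$ with $0<t_1<\cdots<t_K$ and $\det T=1$. We shall choose $\Theta=\diag(\tau_k)$ near $T$ and put $\beta_k=2^{R_k}\tau_k$. Then the rates are exactly $R$, the $\tau_k$ increase, and $\ve F=g_i\Theta\ve A^T$. By Lemma~\ref{lem:code}(b), it suffices to obtain $\sigma_m(\ve F)=\tau_m$ for all $m$, with nonzero leading minors of $\ve A$.

Choose linear bijections $X_i:\R^{K-1}\to\mathfrak a$ such that $Y_i(v)=g_iX_i(v)g_i^{-1}$ has norm $\norm v$. By Lemma~\ref{lem:ad}, $X_i\to0$. Along a subsequence, $Y_i$ tends to a linear isometry $Y$, and each subspace $g_i\R^{[m+1:K]}$ tends to a subspace $W_m$. Every $Y(v)$ is nilpotent, and a real nilpotent skew-symmetric matrix is zero. So $\ve x^TY(v)\ve x$ is a nonzero traceless form whenever $v\ne0$.

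For $O\in\mathrm{SO}(K)$ with columns $\ve o_m$, define
\[
J(v)=\big(\ve o_m^TY(v)\ve o_m\big)_{m=1}^K .
\]
This maps $\R^{K-1}$ to the hyperplane of vectors with zero sum. By Lemma~\ref{lem:frame} it is bijective for some $O$. Its determinant is a polynomial in $O$, so it is bijective for an open dense set of $O$. Choose such an $O$ for which, in addition, the span of $\ve o_1,\ldots,\ve o_m$ is complementary to $W_m$ for every $m$.

Apply Proposition~\ref{prop} to $g_iT$. It gives $D_i\to\ve I$ and $\ve A_i$ with $g_iTD_i\ve A_i^T\to OT$. Put $\Theta_i(v)=TD_ie^{X_i(v)}$. Uniformly for $\norm v\le1$, we have $\Theta_i(v)\to T$ and
\[
\ve F_i(v):=g_i\Theta_i(v)\ve A_i^T=e^{Y_i(v)}g_iTD_i\ve A_i^T\to e^{Y(v)}OT .
\]
Define
\[
\Psi_i(v)=\Big(\ln\frac{\sigma_m(\ve F_i(v))}{\Theta_i(v)_{mm}}\Big)_{m=1}^K .
\]
The entries sum to zero, because both matrices have determinant one. The maps $\Psi_i$ converge uniformly to $\Psi(v)=(\ln\sigma_m(e^{Y(v)}O))_m$. Since $\sigma_m(\ve I+E)=1+E_{mm}+O(\norm E^2)$, we have $\Psi(0)=0$ and $\Psi'(0)=J$.

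For any small enough $\delta$, the map $v\mapsto v-J^{-1}\Psi(v)$ sends the closed ball of radius $\delta$ into that of radius $\delta/2$. For large $i$, the map $v\mapsto v-J^{-1}\Psi_i(v)$ then sends the first ball into itself. Brouwer's theorem gives $v$ with $\norm v\le\delta$ and $\Psi_i(v)=0$. This is the required equality $\sigma_m=\tau_m$.

For small $\delta$ and large $i$, the first $m$ columns of $\ve F_i(v)$ span a complement of $g_i\R^{[m+1:K]}$. So the first $m$ rows of $\ve A_i$ span a complement of $\R^{[m+1:K]}$, which says that the $m$-th leading minor is nonzero. Thus $R$ is achieved, a contradiction.
\end{IEEEproof}

Now let $L$ receivers, with channels $\ve H_\ell$ and capacity functions $C_\ell$, each want all the messages. The capacity region is the intersection of the $L$ regions, and one scaling must serve every receiver.

Call $\ve H$ \emph{connected} if $\rank\ve H_S+\rank\ve H_{S^c}>\rank\ve H$ for all proper $S$. For one antenna this means that all gains are nonzero. Call two matrices \emph{incommensurable} if no invertible rational diagonal matrix maps the row space of one onto that of the other. When $M<K$, almost all tuples of matrices satisfy every hypothesis of the next theorem.

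\begin{theorem}\label{thm:many}
Fix connected, pairwise incommensurable $\ve H_1,\ldots,\ve H_L\in\R^{M\times K}$ of rank $M$, and fix $\epsilon>0$. There is a constant $c$, depending on these data but not on $P$, with the following property. Suppose that $R([1:K])=\min_\ell C_\ell([1:K])$, and that $C_\ell(S)-R(S)\ge c$ for all $\ell$ and all proper $S$. Then
\begin{itemize}
\item[(a)] one scaling achieves $(R_k-\epsilon)_k$ with $L$ linear receivers;
\item[(b)] if only one $\ell$ minimizes $\det\ve H_\ell\ve H_\ell^T$, one scaling achieves exactly $R$ with $L$ successive receivers.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Take counterexamples with $c\to\infty$. Then $P\to\infty$. The numbers $s_{i,\ell}=(C_\ell([1:K])-R([1:K]))/K\ge0$ converge to
\[
s_\ell=\frac1{2K}\log\frac{\det\ve H_\ell\ve H_\ell^T}{\min_j\det\ve H_j\ve H_j^T}.
\]
Define $g_{i,\ell}$ by \eqref{eq:g}, for the channel $\ve H_\ell$ and the tuple $(R_k+s_{i,\ell})_k$. Lemma~\ref{lem:vol} gives (C1).

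Let $\Pi_\ell$ be the orthogonal projection onto $\ker\ve H_\ell$. For every diagonal $Q$,
\begin{equation}\label{eq:lim}
P^{-1/2}g_{i,\ell}Qg_{i,\ell'}^{-1}\to2^{s_\ell-s_{\ell'}}\,\Pi_\ell Q(\ve H_{\ell'}^T\ve H_{\ell'})^{1/2}.
\end{equation}
The limit vanishes only if $Q$ maps the row space of $\ve H_{\ell'}$ into that of $\ve H_\ell$. This gives (C2). If a nonzero $X\in\mathfrak a$ preserved the row space of $\ve H_\ell$, that space would split along the eigenspaces of $X$, and $\ve H_\ell$ would not be connected. So for $\ell=\ell'$ the limit in \eqref{eq:lim} is injective on $\mathfrak a$, and
\begin{equation}\label{eq:same}
\|g_{i,\ell}Xg_{i,\ell}^{-1}\|\asymp\sqrt P\norm X,\qquad X\in\mathfrak a ,
\end{equation}
uniformly for large $i$. This gives (C3).

For (a), apply Proposition~\ref{prop} with all $F_\ell=\ve I$, and choose $\beta_k,\tau_k$ as in Theorem~\ref{thm:lin}. The matrix \eqref{eq:F} of receiver $\ell$ tends to $2^{-s_\ell}\ve I$, so Lemma~\ref{lem:code}(a) applies at every receiver.

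For (b), say $s_1=0$ and $s_\ell>0$ for $\ell\ne1$. Then $s_{i,1}=0$ for large $i$. Choose a rotation $O_\ell$ for each receiver as in Theorem~\ref{thm:exact}, and apply Proposition~\ref{prop} to $g_{i,\ell}T$ with $F_\ell=O_\ell T$. Carry out the fixed point argument for receiver $1$. By \eqref{eq:same}, the correction $e^{X_i(v)}$ multiplies the matrix \eqref{eq:F} of each other receiver on the left by $\ve I+O(\delta)$. That matrix is therefore $2^{-s_\ell}O_\ell T+O(\delta)+o(1)$, while $\Theta_i(v)\to T$. For small $\delta$ and large $i$, the leading minors of $\ve A_{i,\ell}$ are nonzero as before, and $\sigma_m<\tau_m$ because $s_\ell>0$. Lemma~\ref{lem:code}(b) applies at every receiver.
\end{IEEEproof}

\begin{remark}
Some margin is necessary. Let $\ve H=[1,1]$ and $P=1$. A row $(a_1,a_2)$ gives $\norm{\ve f}^2=\frac23(x^2-xy+y^2)$, where $x=a_1\beta_1$ and $y=a_2\beta_2$. This is at least $\frac23\beta_1\beta_2$ if $a_1a_2\ne0$. The same bound holds for the larger of two independent single-user rows. So the sum rate in Lemma~\ref{lem:code}(a) is at most $\log\frac32$, which is below $\Cs=\frac12\log3$. The same limit applies in (b), unless the first combination involves a single user. In that case only a corner of the dominant face can be reached.
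\end{remark}

\begin{remark}\label{rem:fb}
Theorem~\ref{thm:lin} needs little channel knowledge at the transmitters. Let $\epsilon\le1$. A triangular matrix with diagonal $1+O(\epsilon)$ and other entries $O(\sqrt\epsilon)$ has column norms $1+O(\epsilon)$. Integrating in Iwasawa coordinates, the lattices with a basis shorter than $2^{\epsilon/2}$ thus have $\nu$-measure at least $c_K\epsilon^{\theta}$, where $\theta=(K-1)(K+4)/4$. Take $\Omega$ so small that $|\log D(\ve b)_{kk}|\le\epsilon/2$. By Proposition~\ref{prop}, a random $\ve b\in\Omega$ succeeds with probability at least $c_K\epsilon^\theta/2$, once the margin exceeds a constant depending on $K$ and $\epsilon$. The receiver can then pick a scaling from a shared random list. For failure probability $\eta\le1/e$, the index takes
\[
\theta\log(1/\epsilon)+\log\ln(1/\eta)+O_K(1)
\]
bits, whatever $\ve H$ and $P$ are. Each transmitter needs only this index and its own rate.
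\end{remark}

\section{Examples}

\textbf{Example 1: The $K$-user multiple-access channel.}

Put
\[
\kappa=\min_{S\text{ proper}}\big(C(S)+C(S^c)-\Cs\big).
\]
A fraction at least $2^{-K}$ of the $K!$ decoding orders decode $S$ first, and their corner points have $R(S)=\Cs-C(S^c)$. So the average of the $K!$ corner points has margin at least $2^{-K}\kappa$. The margin is concave. Shrinking the dominant face toward this average shows that, for $\kappa>2^Kc$, the tuples of margin at least $c$ fill a fraction at least $(1-2^Kc/\kappa)^{K-1}$ of the face.

For a fixed connected $\ve H$ we have $\kappa\ge\frac12\log P-O(1)$. Hence the rate $R_{mIF}$ of \cite[Thm.~3]{ZG14}, optimized over the scaling and $\ve A$, satisfies
\[
\lim_{P\to\infty}(\Cs-R_{mIF})=0 .
\]
The successive receiver achieves all but a fraction $O(1/\log P)$ of the dominant face exactly.

For one antenna with nonzero gains $\ve h$,
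\[
\Delta(R)\ge\min_kR_k-\log\big(\norm{\ve h}/\min_k|h_k|\big).
\]
So every tuple on the face whose rates all exceed a constant independent of $P$ is achieved. This includes the equal-rate point at high power, for arbitrary nonzero gains. For equal gains this is the conclusion conjectured in \cite{ZG17}, though we use other coefficient matrices and the cancellation step of \cite{SIF,NCNC}.

\textbf{Example 2: Strong interference.}

Consider the two-user interference channel with nonzero gains $h_{\ell k}$ from user $k$ to receiver $\ell$, where $|h_{21}|\ge|h_{11}|$ and $|h_{12}|\ge|h_{22}|$. Its capacity region is the intersection of the two multiple-access regions \cite{Sato}. The two rows are incommensurable exactly when $h_{11}h_{22}/(h_{12}h_{21})$ is irrational. In that case linear receivers come within $\epsilon$ of the whole sum-rate face, apart from two end segments whose length is bounded in $P$. If the rows also have different norms, successive receivers achieve those points exactly.

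\textbf{Example 3: The MIMO integer-forcing receiver.}

For $\ve H=\left[\begin{smallmatrix}1&1\\0&\zeta\end{smallmatrix}\right]$ with $0<\zeta<1$, it is shown in \cite[Lemma~1]{ZG14} that $R_{mIF}$ grows logarithmically in $P$. Here $2^{2\kappa}\ge P^2/(1+3P+\zeta^2P^2)$. Since Theorem~\ref{thm:lin} is uniform in the channel, $\Cs-R_{mIF}\to0$ whenever $P\to\infty$ and $\zeta\to0$, at any relative speed.

For the two extreme ranks, Ratner's theorem can be replaced by a construction. It adapts the rounding and shifting device of \cite{SVC}.

\begin{theorem}\label{thm:explicit}
Let $\ve H$ be fixed and connected, with rank $1$ or $K-1$. As $P\to\infty$, the linear receiver achieves $\Cs/K-O(P^{-1/(4K)})$ for every user. The implied constant depends on $\ve H$.
\end{theorem}
\begin{IEEEproof}
For rank $1$, put $\ve Q=\ve\Sigma^{-1}$ and let the unit vector $\ve n$ span the row space. For rank $K-1$, put $\ve Q=P\ve\Sigma$ and let $\ve n$ span the kernel. By connectedness, $\ve n$ has no zero entry. In both cases
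\[
\ve Q=\ve Q_0+t^2\ve n\ve n^T,\qquad t\asymp\sqrt P,
\]
where $\ve Q_0$ converges to a positive definite matrix. (In the second case take $t^2=P-1$.) Let $N=(\det\ve Q)^{1/(2K)}\asymp t^{1/K}$ and $\epsilon=N^{-1/2}\asymp P^{-1/(4K)}$.

Choose a prime $p\in[1/\epsilon,2/\epsilon]$. Let $q_1=p$, and let each other $q_k$ be an integer within $1$ of $pn_k/n_1$, with $p\nmid q_2$. The lattice $\ve q^\perp\cap\Z^K$ contains the $K-1$ independent vectors $q_1\ve e_k-q_k\ve e_1$, so it has a basis of vectors of length $O(p)$. Append an integer vector $\ve u$ of length $O(p)$ with $\ve q^T\ve u=1$. These are the columns of a unimodular matrix $\ve U$.

Orthonormalize the first $K-1$ columns with respect to $\ve Q_0$, and append a zero column. The result is $\ve W=\ve U\ve Z$, where $\ve Z$ is upper triangular with zero last row and column. Let $\ve J$ be the cyclic shift, with $\ve J\ve e_k=\ve e_{k+1}$ and $\ve J\ve e_K=\ve e_1$. Define
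\[
\ve V=\ve U\big(\lfloor N\ve Z\rfloor+\ve J\big)=N\big(\ve W+O(\epsilon)\big).
\]
The last column of $\lfloor N\ve Z\rfloor+\ve J$ is $\ve e_1$. Deleting it and the first row leaves a unit triangular matrix. Hence $\ve V$ is unimodular.

The last row $\ve c^T$ of $\ve V^{-1}$ is, up to sign, the cross product of the first $K-1$ columns of $\ve V$. The corresponding columns of $\ve W$ span $\ve q^\perp$, and their lengths and volume are of order one. So $\ve c=\xi(\ve n+O(\epsilon))$ with $|\xi|\asymp N^{K-1}$. Put
\[
\ve D=\diag\big(c_k/(\xi n_k)\big)=\ve I+O(\epsilon).
\]
Then $\ve n^T\ve D\ve V=\ve e_K^T/\xi$ exactly, and therefore
\[
N^{-2}\,\ve V^T\ve D\ve Q\ve D\ve V=\diag(1,\ldots,1,x)+O(\epsilon),
\]
where $x=t^2/(\xi N)^2\asymp1$. The determinant of the left side is $1+O(\epsilon)$, so $x=1+O(\epsilon)$.

For rank $1$ take $\ve B=\ve D^{-1}$ and $\ve A=\ve V^{-1}$. For rank $K-1$ take $\ve B=\ve D$ and $\ve A=\ve V^T$. In both cases $\beta_k=1+O(\epsilon)$ and $\ve F^T\ve F=2^{-2\Cs/K}(\ve I+O(\epsilon))$. Lemma~\ref{lem:code}(a) completes the proof.
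\end{IEEEproof}

The coefficients can be moderate. Let $\ve H=[1,1]$ and $P=10^6$, so that $\Cs\approx10.47$ bits. The scaling $(29,24)$ and the combinations $(5,6)$ and $(24,29)$ give the linear receiver a sum rate of about $10.38$ bits. Without scaling, the same receiver achieves less than one bit.

A point-to-point channel $\ve H_0$ of full column rank $m\ge2$ is not connected, but one extra stream makes it so. Let the rows of $\ve\Phi\in\R^{m\times(m+1)}$ be an orthonormal basis of the hyperplane of vectors with zero sum, and transmit $\ve\Phi\ve x$. This precoder does not depend on the channel, and the input remains white. The kernel of $\ve H_0\ve\Phi$ is spanned by the all-ones vector, so Theorem~\ref{thm:explicit} and Remark~\ref{rem:fb} apply with $K=m+1$. For every such $\ve H_0$, the linear receiver achieves
\[
\tfrac12\log\det(\ve I+P\ve H_0^T\ve H_0)-O\big(P^{-1/(4m+4)}\big).
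\]

\begin{thebibliography}{99}
\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute-and-forward: Harnessing interference through structured codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{ZNEG} J.~Zhan, B.~Nazer, U.~Erez, and M.~Gastpar, ``Integer-forcing linear receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{ZG14} J.~Zhu and M.~Gastpar, ``Asymmetric compute-and-forward with CSIT,'' in \emph{Int. Zurich Seminar on Communications}, 2014, arXiv:1401.3189.
\bibitem{OEN} O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the symmetric Gaussian $K$-user interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{OE} O.~Ordentlich and U.~Erez, ``Precoded integer-forcing universally achieves the MIMO capacity to within a constant gap,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{SIF} O.~Ordentlich, U.~Erez, and B.~Nazer, ``Successive integer-forcing and its sum-rate optimality,'' in \emph{Allerton Conf.}, 2013, arXiv:1307.2105.
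\bibitem{NCNC} B.~Nazer, V.~Cadambe, V.~Ntranos, and G.~Caire, ``Expanding the compute-and-forward framework: Unequal powers, signal levels, and multiple linear combinations,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{ZG17} J.~Zhu and M.~Gastpar, ``Gaussian multiple access via compute-and-forward,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{ZEZ} L.~Zhang, J.~Evans, and J.~Zhu, ``Compute-forward multiple access for Gaussian MIMO channels,'' arXiv:2409.06110, 2024.
\bibitem{RU} B.~Rimoldi and R.~Urbanke, ``A rate-splitting approach to the Gaussian multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{KM} D.~Kleinbock and G.~Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol.~148, 1998.
\bibitem{Ratner} M.~Ratner, ``Raghunathan's topological conjecture and distributions of unipotent flows,'' \emph{Duke Math. J.}, vol.~63, 1991.
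\bibitem{DM} S.~G. Dani and G.~Margulis, ``Limit distributions of orbits of unipotent flows and values of quadratic forms,'' \emph{Adv. Soviet Math.}, vol.~16, 1993.
\bibitem{EMS} A.~Eskin, S.~Mozes, and N.~Shah, ``Unipotent flows and counting lattice points on homogeneous varieties,'' \emph{Ann. of Math.}, vol.~143, 1996.
\bibitem{SZ} U.~Shapira and C.~Zheng, ``Limiting distributions of translates of divergent diagonal orbits,'' \emph{Compos. Math.}, vol.~155, 2019.
\bibitem{Zhang} R.~Zhang, ``Translates of homogeneous measures associated with observable subgroups on some homogeneous spaces,'' \emph{Compos. Math.}, vol.~157, 2021.
\bibitem{BG} Yu.~Brudnyi and M.~Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR Izv.}, vol.~7, 1973.
\bibitem{Shah} N.~Shah, ``Uniformly distributed orbits of certain flows on homogeneous spaces,'' \emph{Math. Ann.}, vol.~289, 1991.
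\bibitem{Sato} H.~Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{SVC} N.~J.~A. Sloane, V.~Vaishampayan, and S.~Costa, ``A note on projecting the cubic lattice,'' \emph{Discrete Comput. Geom.}, vol.~46, 2011.
\end{thebibliography}

\end{document}
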